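# The optimal ratio 1 − 1/e for monotone submodular maximization over a matroid with subquadratically many queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast algorithms for maximizing a monotone submodular function under a matroid constraint, starting with that of Badanidiyuru and Vondrák, achieve the ratio $1-1/e-\epsilon$ at a cost that grows at least polynomially in $1/\epsilon$. The known ways of removing $\epsilon$ need at least quadratically many queries in the number $n$ of elements. We show that the optimal ratio itself can be reached with fewer. For every fixed $\eta>0$, we give a randomized polynomial-time algorithm that works for any matroid, makes $O(n^{3/2+\eta})$ value and independence queries, and returns an independent set whose expected value is at least $1-1/e$ times the optimum.

The algorithm is a local search that tests random elements at random precisions. It may overlook an optimal element that would improve the solution slightly. This loss is paid for by the rare event that the element is found and inserted.

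## 1 Introduction

Maximizing a monotone submodular function over the independent sets of a matroid captures problems such as maximum coverage, welfare maximization and sensor placement. Let $n$ be the number of elements and $r$ the rank. The greedy algorithm makes $O(rn)$ queries and achieves the ratio $1/2$ [11]. The continuous greedy algorithm [6] and non-oblivious local search [10] achieve $1-1/e$, and no larger constant is possible with polynomially many queries [17].

Badanidiyuru and Vondrák [1] showed that a small loss in the ratio buys a large speedup. Their main theorem gives $1-1/e-\epsilon$ with $O(rn\epsilon^{-4}\log^2 n)$ value queries. After improvements in [5, 15, 4], Terao [19] reached $n\cdot\mathrm{poly}(1/\epsilon,\log n)$ value and independence queries. Much less is known about the cost of the ratio $1-1/e$ itself.

- The algorithms of [6, 10] attain it with polynomials of high degree. The figure quoted in [1] for continuous greedy is $\tilde O(n^8)$.
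- One can try every element as a member of the optimum, and run a fast algorithm with $\epsilon=\Theta(1/r)$ on the rest. Even with [19], this takes $n^2\,\mathrm{poly}(r,\log n)$ queries.
- For a cardinality constraint, the sampling greedy algorithm of [5, 16] attains $1-1/e$ in expectation with $O(n\log(2r))$ queries, whereas deterministic algorithms need $\Omega(n^{4/3})$; see [14]. The same paper attains $1-1/e$ for a knapsack constraint with $O(n^2)$ queries.

**Our results.** We count calls to a value oracle for $f$ and to an independence oracle for the matroid. Operations on real numbers have unit cost.

THEOREM 1.1. *For every fixed $\eta>0$ there is a randomized polynomial-time algorithm with the following guarantee. Given a monotone submodular $f:2^N\to\mathbb R_+$ and any matroid on $N$, it makes $O(n^{3/2+\eta})$ value and independence queries and returns an independent set $S$ with $\mathbf E f(S)\ge(1-1/e)\,OPT$.*

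The query bound holds on every execution. To our knowledge it is the first subquadratic bound for the optimal ratio over general matroids. Above rank $n^{1/2+\eta}$, it is smaller than the $rn$ cost of the greedy algorithm and of [1]. The algorithm returns the best of many runs of one procedure. A single run gives the following.

THEOREM 1.2. *For every fixed $\eta>0$ and every $\epsilon\in(0,1)$, the expected ratio $1-1/e-\epsilon$ can be achieved with $O(n^{1+\eta}/\epsilon)$ value and independence queries.*

| Algorithm | Ratio | Value queries | Independence queries |
|---|---|---|---|
| [6] | $1-1/e$ | $\tilde O(n^8)$ | $\mathrm{poly}(n)$ |
| [1] | $1-1/e-\epsilon$ | $\tilde O(rn/\epsilon^4)$ | $\tilde O(n/\epsilon^2+r^2/\epsilon)$ |
| [19] | $1-1/e-\epsilon$ | $\tilde O(n\,\mathrm{poly}(1/\epsilon))$ | same |
| [19] with enumeration | $1-1/e$ | $\tilde O(n^2\,\mathrm{poly}(r))$ | same |
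| Theorem 1.1 | $1-1/e$ | $O(n^{3/2+\eta})$ | same |

Figure 1: Randomized algorithms for a general matroid.

Our bounds are asymptotic, with very large constants depending on $\eta$. For constant $\epsilon$, the bound of [19] is better than Theorem 1.2. We do not know whether the exponent $3/2$ is optimal.

**Our techniques.** As in the Poisson process of Ganz Rozenman, Kulik, Schwartz and Singh [12], we keep a base $A$ and improve the multilinear extension $F(u\mathbf 1_A)$ while $u$ grows to 1. As in [10], we average over $u$. Comparing two marginal values to relative precision $\epsilon$ takes about $1/\epsilon^2$ samples, which is too many to spend on every element. Three ideas get around this.

*Random tests and subsidies:* The analysis of continuous greedy has slack whenever an optimal element already has positive mass (compare [6, 8]). We test random elements, as in [5, 16], but at random precisions, and we sometimes accept an element that is slightly worse than the one it replaces. An optimal element is then either clearly worse than its competitor or has a chance of being inserted. Both cases give slack. Premiums that rise as in an auction [2] make it likely that an inserted element stays.

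*Profiting from falling marginals:* The slack disappears if later insertions destroy the marginal value of the optimal element. So whenever the marginal value of a new element drops, we temporarily raise its probability in the multilinear extension. Undoing the raises later is cheap, and a long fall becomes a profit.

*Best of many runs:* If much of the optimum is spread over at least $\sqrt n$ elements, the slack exceeds all errors. Otherwise, a coarse run occasionally meets a valuable optimal element and beats $1-1/e$ noticeably. Many coarse runs then compensate for the error of one precise run.

**Organization.** Section 2 collects basic facts. Section 3 defines the potential functions, and Section 4 shows how to estimate their marginal values. Section 5 analyzes one epoch of local search. Section 6 gives the final algorithm.

## 2 Preliminaries

**Notation.** We write $f_S(b)=f(S+b)-f(S)$. We remove loops and assume $f(\emptyset)=0$ and $OPT>0$. Fix an optimal base $O$ and an order on it. Let $v_o=f_{O_{<o}}(o)$, so that $v(O)=\sum_{o\in O}v_o=OPT$.

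**Parameters.** Fix $\eta\in(0,1/100]$. It suffices to prove both theorems with $18\eta$ in place of $\eta$. Put
$$\kappa=n^{-\eta},\quad I=\lceil 8/\eta\rceil,\quad \lambda=I^2,\quad C=4e\,2^\lambda,\quad L=\lceil\log_2^2 n\rceil,\quad H=L/\kappa .$$
Constants may depend on $\eta$, and $\tilde O,\tilde\Omega$ hide factors $L^{O(1)}$. We assume that $n$ exceeds a large constant, since smaller instances can be solved exhaustively. *With high probability* means with probability $1-n^{-\omega(1)}$.

**The multilinear extension.** Let $R(y)$ contain each $b$ independently with probability $y_b$, and let $F(y)=\mathbf E f(R(y))$. The derivative $\partial_bF(y)=\mathbf E f_{R(y)-b}(b)$ is nonnegative, nonincreasing in $y$, and independent of $y_b$.

The numbers $\mathbf E f_{R(y)\cup O_{<o}}(o)$, for $o\in O$, sum to at least $OPT-F(y)$. Each is at most $\min\{(1-y_o)\partial_oF(y),v_o\}$. Hence, for every $O'\subseteq O$,
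$$\sum_{o\in O}(1-y_o)\partial_oF(y)\ge OPT-F(y),\tag{1}$$
$$\sum_{o\in O'}\min\{\partial_oF(y),v_o\}\ge v(O')-F(y).\tag{2}$$

We need four standard facts.

LEMMA 2.1 ([3]). *For bases $B,A$ there is a bijection $\phi:B\to A$, fixing $B\cap A$, such that $A-\phi(b)+b$ is a base for every $b\in B$.*

LEMMA 2.2 ([7, 18]). *Given a base $A$, prices on $A$, and $b\notin A$, one can find a cheapest $a\in A$ such that $A-a+b$ is a base with $O(\log n)$ independence queries.*

*Proof.* Sort $A$ by decreasing price. Binary search for the shortest prefix that is dependent together with $b$, and take its last element. ∎

LEMMA 2.3 (decreasing thresholds, as in [1]). *Let $g$ be monotone submodular, with $g(\emptyset)=0$ and singleton values at most 3. Suppose we can obtain estimates of $g_S(b)$ lying in $[g_S(b)/2-n^{-4},\,g_S(b)]$. With $O(n\log n)$ estimates and independence queries, one can find a base $B$ and a number $G\le g(B)$ such that every base has value $O(G+n^{-2})$.*

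*Proof.* Use thresholds $4,2,1,\dots$, ending with the first one below $n^{-3}$. At each threshold, scan the elements and add those that keep the set independent and whose estimate reaches the threshold. Let $S$ be the result and $G$ the sum of the accepted estimates. Then $G\le g(S)\le2G+n^{-3}$. Extend $S$ to a base $B$.

When an element is accepted, every addable element has marginal value at most a constant times the accepted estimate. At the end, every addable element has marginal value $O(n^{-3})$. Match any base $B'$ to $B$ by Lemma 2.1. This gives $g(B')\le g(S)+\sum_{b\in B'}g_S(b)=O(G+n^{-2})$. ∎

We apply this lemma to $f$ divided by its largest singleton value, and rescale. From now on $OPT\le1$ and $OPT=\Omega(1)$.

LEMMA 2.4. *Let $X_1,X_2,\dots$ be adapted random variables with $|X_i|\le c$. Put $M_i=\sum_{l\le i}(X_l-\mathbf E[X_l\mid\text{past}])$ and $T_i=\sum_{l\le i}|X_l|$. For fixed $\alpha\in(0,1/2]$, with probability at least $1-3e^{-L}$,*
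$$|M_i|\le2\alpha T_i+2cL/\alpha\quad\text{for all }i.$$

*Proof.* Let $\bar T_i=\sum_{l\le i}\mathbf E[|X_l|\mid\text{past}]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\alpha M_i/c-\alpha^2\bar T_i/c)$ are supermartingales. The maximal inequality gives $|M_i|\le\alpha\bar T_i+cL/\alpha$ for all $i$, except with probability $2e^{-L}$. The one-sided bound for the variables $-|X_l|$, with $\alpha=1/2$, gives $\bar T_i\le2T_i+4cL$. Combine the two. ∎

## 3 The potential functions

Let $U_j$ be the product of $j$ independent variables with density $\lambda y^{\lambda-1}$ on $[0,1]$, and let $U_0=1$. Put $t_j=\mathbf EU_j=(1+1/\lambda)^{-j}$. Let $J=O(\log n)$ be the first index with $t_J\le1/n$. When $j\in\{1,\dots,J\}$ is fixed, we drop the subscript.

A *configuration* $x=(A,\theta)$ is a set $A$ with an *offset* $\theta_a\in[0,\kappa]$ for each $a\in A$. It defines a nondecreasing curve $p:[0,1]\to[0,1]^N$ by
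$$p_a(u)=u+\theta_au(1-u)\quad(a\in A),\qquad p_a(u)=0\quad(a\notin A).$$
We identify a set with the configuration that has zero offsets. Define the *potential* $\Psi$, the *weights* $w_b$, and the numbers $z_b$ by
$$\Psi(x)=\mathbf E[e^UF(p(U))],\qquad w_b(x)=\mathbf E[Ue^U\partial_bF(p(U))],$$
$$z_b(x)=\mathbf E[U(1-U)e^U\partial_bF(p(U))].$$

By multilinearity, inserting $b$ with offset $\theta_b$ increases $\Psi$ by exactly $w_b+\theta_bz_b$. Neither $w_b$ nor $z_b$ depends on the coordinate of $b$. Both can only fall when other elements are inserted or other offsets grow. On sets, $\Psi$ is monotone submodular, so
$$\sum_{a\in A}w_a(x)\le\sum_{a\in A}w_a(A)\le\Psi(A),\qquad\Psi(x)\le2\Psi(A).\tag{3}$$

For a base $A$, define
$$S_j(A)=\Psi_j(A)-\mathbf E[e^{U_j}-1]\,OPT,\qquad D_j(A)=\mathbf E\big[U_je^{U_j}(OPT-F(U_j\mathbf 1_A))\big],$$
$$\mathrm{gap}_j(A)=D_j(A)-\sum_{a\in A}w_a(A).$$
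Then $0\le D_j(A)\le et_j$. Our goal is to make $S_0(A)=ef(A)-(e-1)OPT$ nonnegative in expectation.

CLAIM 3.1. $S_{j-1}(A)=S_j(A)-\mathrm{gap}_j(A)/\lambda$.

*Proof.* For smooth $h$, integration by parts in the last factor of $U_j$ gives $\mathbf E[U_jh'(U_j)]=\lambda(\mathbf Eh(U_{j-1})-\mathbf Eh(U_j))$. Take $h(u)=e^uF(u\mathbf 1_A)-(e^u-1)OPT$. ∎

CLAIM 3.2. *Let $\rho$ be the density of $U$, and let $\zeta\in(0,1]$.*

*(a) We have $u\rho(u)\le\lambda$ and $\rho(\zeta u)\ge\zeta^{\lambda-1}\rho(u)$. Hence $\mathbf Eh(\zeta U)\le\zeta^{-\lambda}\mathbf Eh(U)$ for every $h\ge0$.*

*(b) We have $\Pr[U<\kappa t]\le4n^{-6}$ and $\mathbf EU^2\le t^{3/2}$.*

*Proof.* Part (a) follows from $\rho(u)=\lambda^ju^{\lambda-1}\ln^{j-1}(1/u)/(j-1)!$. For (b), use $(1+1/\lambda)^I\ge1+1/I$ to get
$$\mathbf E(t/U)^I=\big[(1+1/\lambda)^I(1-1/I)\big]^{-j}\le(1-1/\lambda)^{-j}\le t^{-2}\le4n^2.$$
Now apply Markov's inequality and $\kappa^I\le n^{-8}$. Finally, $\mathbf EU^2=(1+2/\lambda)^{-j}\le t^{3/2}$. ∎

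CLAIM 3.3. *Let $x=(A,\theta)$ be a configuration and $a$ an element.*

*(a) $z_a(x)\le w_a(x)\le Cz_a(x)$.*

*(b) After one other element is inserted with offset zero, the weight of $a$ is at least $z_a(x)$.*

*(c) Let $A''$ keep each element of $A$ independently with probability at least $1-\kappa$. Then $z_a(A'')\ge z_a(x)$ always, and $\mathbf Ez_a(A'')\le(1+O(\kappa))z_a(x)$. In particular, $z_a(A)\le2z_a(x)$.*

*Proof.* Let $h(u)=u(1-u)e^u\partial_aF(p(u))$.

For (a), we have $ue^u\partial_aF(p(u))\le4e\,h(u/2)$. Apply Claim 3.2(a).

For (b), the new element is absent from the random set with probability $1-U$.

For (c), the first statement is monotonicity. Put $\zeta=(1-\kappa)/(1+\kappa)$, so that $p(\zeta u)\le(1-\kappa)u\mathbf 1_A$. Then
$$\mathbf Ez_a(A'')\le\mathbf E[U(1-U)e^U\partial_aF(p(\zeta U))]\le\zeta^{-1}e^{1-\zeta}\,\mathbf Eh(\zeta U)\le\zeta^{-\lambda-1}e^{1-\zeta}z_a(x).\qquad∎$$

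## 4 Estimating the weights

We need to estimate one weight to a given relative precision, and to track all weights in a changing base. Terao [19] obtains relative estimates for a related potential. Our tracker samples second derivatives, an idea used for variance reduction in [13].

Put $\omega(u)=ue^u\rho(u)\le e\lambda$, so that $w_b=\int_0^1\omega(u)\partial_bF(p(u))\,du$. A *window* is an interval $(s,2s]$ with $s\in\{2^{-1},\dots,2^{-L}\}$. Given $b$, assign to each $a\in A-b$ an independent arrival time with distribution function $p_a$. Let $R_u$ be the set that has arrived by time $u$. The function $\varphi(u)=f_{R_u}(b)$ is nonincreasing and has mean $\partial_bF(p(u))$.

The next claim is a boosting argument of the kind used in [9].

CLAIM 4.1. *There is $\Gamma=L^{O(1)}$ such that, for each window $(s,2s]$, with probability at least $1-2^{-L}$ we have $Lu\,\omega(u)\varphi(s)\le\Gamma w_b$ for all $u$ in the window.*

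*Proof.* Let $y=p(s/(2L))$. Since $p(s)\ge Ly$, we can couple $R_s$ to contain $L$ independent copies of $R(y)-b$. By Markov's inequality and submodularity, $\varphi(s)\le2\partial_bF(y)$ except with probability $2^{-L}$.

By Claim 3.2(a), the function $\omega$ is at least $e^{-1}(8L)^{-\lambda}\omega(u)$ on $[s/(4L),s/(2L)]$. Integrating over this interval gives $w_b\ge e^{-1}(8L)^{-\lambda-1}u\,\omega(u)\partial_bF(y)$. ∎

CLAIM 4.2. *For $\delta\in(0,1]$, one can use $\tilde O(\delta^{-2})$ value queries to compute a number $\underline w_b$ that lies in $[(1-\delta)w_b-n^{-9},\,w_b]$ with high probability.*

*Proof.* Choose a window uniformly, and choose $u$ uniformly in it. The variable $X=Ls\,\omega(u)\varphi(u)$ has mean $w_b-O(2^{-L})$ and is always $O(L)$. By Claim 4.1, it exceeds $\Gamma w_b$ with probability at most $2^{-L}$. Truncating it there changes its mean by $n^{-\omega(1)}$.

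By Lemma 2.4 with $\alpha=\delta/20$, the average of $O(\Gamma L/\delta^2)$ copies is within $\delta w_b/2+n^{-10}$ of $w_b$ with high probability. Subtract $n^{-10}$, divide by $1+\delta/2$, and take the positive part. ∎

A *change of $b$* is an insertion of $b$, a removal of $b$, or an increase of its offset.

CLAIM 4.3. *Let $\sigma\ge n^{-4}$. During polynomially many adaptively chosen changes, one can maintain numbers $\bar w_a$, for $a\in A$, such that with high probability*
$$w_a\le\bar w_a\le w_a+\sqrt{\sigma w_a}+\sigma\tag{4}$$
*after every change. On this event, the number of value queries is at most the sum of a charge $\tilde O(1+w_b/\sigma)$ for each initial element $b$ and for each change of an element $b$.*

*Proof.* Two applications of Claim 4.2, the first with $\delta=1/2$, give a *fresh estimate* $g_a\ge0$ with error at most $\sqrt{\sigma(w_a+\sigma)}/100$. This costs $\tilde O(1+w_a/\sigma)$ queries. Every initial or inserted element gets a fresh estimate.

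Suppose a change of $b$ adds $\Delta(u)$ to $p_b(u)$, where $|\Delta(u)|\le2u$. For $a\ne b$, it adds
$$\int_0^1\omega(u)\Delta(u)\,\partial_a\partial_bF(p(u))\,du\tag{5}$$
to $w_a$. We estimate all these integrals together by repeating the following experiment $K$ times.

Draw arrival times, a uniform window $(s,2s]$, and a uniform $\xi\in[0,\varphi(s)]$. If $\varphi(2s)<\xi$, find by binary search the element $a$ whose arrival, at some time $u$, takes $\varphi$ below $\xi$. Add to the estimate of $w_a$ the increment
$$-\frac{L\,\varphi(s)\,\omega(u)\,\Delta(u)}{K\,p_a'(u)}.$$

The arrival time of $a$ has density $p'_a\ge1/2$. Given that it equals $u$, the expected drop of $\varphi$ at that time is $-\partial_a\partial_bF(p(u))$. So the increments for $a$ have total mean (5), up to $O(2^{-L})$.

By Claim 4.1, each increment has absolute value at most $4\Gamma w_b/K$ with high probability. Using an estimate of $w_b$, choose $K=\tilde O(1+w_b/\sigma)$ so that this is at most $\sigma/L^2$. As before, truncating at this value has a negligible effect on the means.

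Let $T_a$ be the sum of the absolute increments since the last fresh estimate of $a$. If $T_a>(g_a+\sigma)/10$ after a change, take a new fresh estimate. Otherwise apply Lemma 2.4 with $\alpha=\frac1{100}\sqrt{\sigma/(g_a+\sigma)}$. It shows that the current estimate has error at most $\frac1{20}\sqrt{\sigma(g_a+\sigma)}$, and hence also that $g_a+\sigma\le2(w_a+\sigma)$. Adding this error bound to the estimate gives (4).

When a new fresh estimate is due, Lemma 2.4 with $\alpha=1/2$ gives $w_a+\sigma=O(T_a)$. So it costs $\tilde O(T_a/\sigma)$ queries. Each experiment adds at most $\sigma$ to a single $T_a$, so these costs amount to $\tilde O(1)$ per experiment. ∎

**Convention.** We analyze an idealized execution, in which exact weights are supplied for free from the first failure of Claim 4.2 or 4.3 onward. The guarantees of these claims then always hold. The real execution coincides with the idealized one with high probability.

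## 5 The procedure for one epoch

Fix $j\in\{1,\dots,J\}$ and $\epsilon\in[1/n,\kappa^4]$. Let $Q$ be the power of two in $[n/\epsilon,2n/\epsilon)$. Put
$$\gamma=\frac{\kappa^2t}{L^2},\qquad\sigma=\frac{\gamma\epsilon}{2n}\ge n^{-4},\qquad\vartheta_0=0,\qquad\vartheta_i=\kappa^{1+(I-i)/2}\quad(1\le i\le I).$$

The *rates* are the powers of two in $[\kappa^4/2,Q]$. For each rate there are two infinite lists of independent uniformly random elements, called *regular* and *spare*. The algorithm treats the two lists alike.

The base occupies $r$ *slots*. Each slot has a *premium*, and its own sequence of independent coins that show heads with probability $\kappa/L$. We write $\pi_a$ for the premium of the slot of $a$, and call $\bar w_a+\pi_a$ the *price* of $a$.

**Algorithm 1** Epoch

**Input:** a base $A$, an index $j$, a precision $\epsilon$. **Output:** a base.

Set all offsets to 0 and all premiums to $\sigma$, and start the tracker of Claim 4.3. Then repeat the following *step*.

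1. Choose at random between stopping, which has weight 1, and the lists, each weighted by its rate. On stopping, return $A$ without its offsets.
2. Let $k$ be the rate of the chosen list and $b$ its next entry. If $b\in A$, end the step.
3. Compute $\underline w_b$ with $\delta=\sqrt{k/Q}$. Find an element $a$ of least price such that $A-a+b$ is a base.
4. If $\underline w_b+\epsilon/k<\bar w_a+\pi_a$, end the step. Otherwise $b$ makes an *offer*: double $\pi_a$ and toss the next coin of that slot. On tails, end the step.
5. Remove $a$, and insert $b$ into its slot with offset 0. If $\bar w_b\ge4(4C)^{3I}\sigma$, start *watching* $b$, in stage 0, with reference value $\mu_b=\bar w_b$.
6. While some watched $a'\in A$ is in a stage $i<I$ and has $\bar w_{a'}\le\mu_{a'}/(8C)$, *raise* it: set $\mu_{a'}=\bar w_{a'}$, move it to stage $i+1$, and set its offset to $\vartheta_{i+1}$.

We use two facts repeatedly.

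First, $\underline w_b+\epsilon/k\le5$, so a slot receives at most $L$ offers. At any moment, the elements whose next $L$ coins are all tails will stay until the end. Given the past, they form a set $A''$ as in Claim 3.3(c).

Second, let $X\ge0$ be determined by the history before a step. For each list of rate $k$, line 1 gives
$$\mathbf E\sum_{\text{steps that use the list}}X=k\,\mathbf E[X\text{ at the stop}].\tag{6}$$

Both facts, and Claims 5.1–5.3 below, remain valid if a spare list has an arbitrary distribution that is independent of all other random choices.

A *stay* of an element is a period during which it is continuously in the base. Let $z^{(i)}$ be the value of $z_a$ at the $i$-th raise in a stay of $a$. Let $Z$ be the sum of $\vartheta_iz^{(i)}$ over all raises in the epoch.

CLAIM 5.1. *(a) Within a stay, $z^{(i+1)}\le z^{(i)}/2$.*

*(b) Suppose $b$ is inserted with weight $w_b^{\rm in}$ and stays until the stop, where it has weight $w_b$. Then $w_b^{\rm in}=O(w_b+\sigma+Z_b/\kappa)$, where $Z_b$ is the contribution of this stay to $Z$.*

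*Proof.* By (4), $\bar w_b\ge4\sigma$ implies $w_b\ge\bar w_b/4$. Within one step, a weight falls by a factor of at most $2C^2$. Indeed, by Claim 3.3 the insertion costs a factor of at most $C$, and all raises together cost a factor of at most $2C$.

Let $b$ be watched, with first reference value $\mu^0$. We show by induction over the steps that $\mu_b\ge(4C)^{-3i}\mu^0$ in stage $i$. Consider the moment just after the insertion of $b$, or the start of a step at which $b$ is in a stage $i<I$. There
$$\bar w_b>\mu_b/(8C)\ge(4C)^{-3I}\mu^0\ge4\sigma,$$
so $w_b\ge\mu_b/(32C)$. Any reference value set during the rest of the step is therefore at least $\mu_b/(64C^3)$. This completes the induction.

In particular, all reference values are at least $4\sigma$. So at a raise, $\mu_b/(4C)\le z_b\le\mu_b$ for the new value $\mu_b$. Each raise divides $\mu_b$ by at least $8C$, which proves (a).

For (b), an unwatched element has $w_b^{\rm in}=O(\sigma)$. A watched one has $w_b^{\rm in}\le\mu^0$. If it ends below stage $I$, then $w_b=\Omega(\mu^0)$. Otherwise $Z_b\ge\kappa z^{(I)}=\Omega(\kappa\mu^0)$. ∎

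Let $A$ be the input, let $x=(A',\theta)$ be the configuration at the stop, and let $\Pi$ be the sum of the premiums at the stop.

CLAIM 5.2. *We have $\mathbf E[\Psi(x)-\Psi(A')]\le2\,\mathbf EZ$ and*
$$H\,\mathbf E[\Psi(A')-\Psi(A)]\ge\mathbf E[\Pi+3Z]-\tilde O(\epsilon).$$

*Proof.* Think of an offset as being reset to zero just before its element is removed. At the stop, reset the remaining offsets one at a time. We account for swaps and offsets separately.

*Swaps.* An executed offer changes $\Psi$ by at least $w_b-w_a\ge\pi_a-\epsilon/k$, where $\pi_a$ is the premium before doubling. Over all offers, these premiums sum to $\Pi-r\sigma$. By (6), the terms $\epsilon/k$ have expected sum at most $\epsilon$ per list. Each offer is executed with probability $1/H$. So the expected contribution of swaps is at least $(\mathbf E\Pi-\tilde O(\epsilon))/H$.

*Offsets.* Consider a stay with $s\ge1$ raises, and let $z^{\rm end}$ be the value of $z_a$ when its offset is reset. The offset contributes
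$$\sum_{i=1}^s(\vartheta_i-\vartheta_{i-1})z^{(i)}-\vartheta_sz^{\rm end}=\sum_{i=1}^{s-1}\vartheta_i\big(z^{(i)}-z^{(i+1)}\big)-\vartheta_s\big(z^{\rm end}-z^{(s)}\big).$$
By Claim 5.1(a) and $\vartheta_i=\sqrt\kappa\,\vartheta_{i+1}$, this is at least
$$\sqrt\kappa\sum_{i=2}^s\vartheta_iz^{(i)}-\sum_{i=1}^s\vartheta_i\big(z^{\rm end}-z^{(i)}\big)^+ .$$

Condition on the history up to the $i$-th raise. Then $z^{\rm end}\le z_a(A'')$, so Claim 3.3(c) bounds the conditional expectation of $(z^{\rm end}-z^{(i)})^+$ by $O(\kappa)z^{(i)}$. Thus the last sum, taken over all stays, has expectation $O(\kappa)\mathbf EZ$. The first statement follows, because $\Psi(x)-\Psi(A')$ is the sum of $\vartheta_sz^{\rm end}$ over the final stays.

There are at most $n(L+1)$ stays and $\vartheta_1\le n^{-4}$, so first raises contribute at most $n^{-2}$ to $Z$. Hence the expected contribution of offsets is at least $\frac12\sqrt\kappa\,\mathbf EZ-n^{-2}$. Since $H\sqrt\kappa\ge6$, the second statement follows. ∎

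Let $O'\subseteq O$, let $k$ be a rate, and let $\beta\le1/k$. We say that the epoch is *$(O',k,\beta)$-biased* if some finite sequences of entries of the spare list of rate $k$ are designated *active*, with the following property. Whenever the entries read so far form an active sequence, the next entry equals each $o\in O'$ with conditional probability at least $\beta$. In that case define, at the stop,
$$B=\mathbf 1[\text{active}]\sum_{o\in O'}\min\Big\{\frac\epsilon{4k},\ \gamma k\beta\,w_o(x)\Big\}.$$

CLAIM 5.3. *We have*
$$\mathbf E\,\mathrm{gap}(A')\le H\,\mathbf E[\Psi(A')-\Psi(A)]+\tilde O(\epsilon/\kappa^2).$$
*If the epoch is biased and $t\ge\kappa/2$, then $\mathbf EB$ can be subtracted from the right-hand side.*

*Proof.* Let $\delta=\epsilon/\gamma+1/n$, so that $\delta t=\tilde O(\epsilon/\kappa^2)$. If $\delta>1$, then $t<\kappa/2$ and $\mathrm{gap}(A')\le et\le e\delta t$, so Claim 5.2 suffices. Assume from now on that $\delta\le1$.

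*One optimal element.* Before any step, consider $o\in O$ outside the current base. Let $P_o$ be the least price of an element that $o$ can replace. Call a rate $h$ *sufficient* for $o$ if
$$\big(1-\sqrt{h/Q}\big)w_o-\sigma+\epsilon/h\ge P_o .$$
If $o$ is read from a list of sufficient rate, it makes an offer. The sufficient rates form an initial segment of the rates. Let $h_o$ be the smallest insufficient rate, or $2Q$ if there is none. Let $\hat h_o$ be the largest sufficient rate, or 0 if there is none. Then $h_o\le2\hat h_o+1$, and in all cases
$$w_o\le P_o+w_o\sqrt{h_o/Q}+\sigma-\epsilon/h_o+\epsilon/n .\tag{7}$$
The inequality between arithmetic and geometric means gives
$$\sqrt{\frac{h_o}Q}\le\frac\epsilon\gamma+\frac{\gamma h_o}{4n}\le\delta+\frac{\gamma\hat h_o}n-\frac{\gamma h_o}{4n},\qquad\frac{\gamma h_o}{4n}w_o+\frac\epsilon{2h_o}\ge\sqrt{\sigma w_o}.$$

Now take all quantities at the stop. Let $\phi:O\to A'$ be as in Lemma 2.1, and let $a=\phi(o)$. By (4), $P_o\le w_a+\sqrt{\sigma w_a}+\sigma+\pi_a$. Substituting these bounds in (7),
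$$(1-\delta)w_o+\sqrt{\sigma w_o}+\frac\epsilon{2h_o}\le w_a+\sqrt{\sigma w_a}+\pi_a+2\sigma+\frac\epsilon n+\frac{\gamma\hat h_o}nw_o .$$
We deduce
$$(1-\delta)w_o+\frac\epsilon{4h_o}\le w_a+\pi_a+\frac{3\epsilon}n+\frac{\gamma\hat h_o}nw_o .\tag{8}$$
Indeed, (8) is trivial if $w_a\ge w_o+\epsilon/(4h_o)$. Otherwise it follows from $\sqrt{\sigma w_a}\le\sqrt{\sigma w_o}+\sigma+\epsilon/(4h_o)$.

*Summing over $O$.* Apply (1) at $p(U)$, multiply by $Ue^U$, and take expectations. For $o\in A'$ we have $p_o(U)\ge U$, so Claim 3.2(b) gives
$$\sum_{o\in O\setminus A'}w_o+(1-\kappa t)\,w(O\cap A')\ge D(A')-\big(\Psi(x)-\Psi(A')\big)-O(n^{-5}).$$
Multiply by $1-\delta$, and use (8) and $D(A')\le et$. This yields
$$\begin{aligned}\mathrm{gap}(A')\le{}&\Pi+\Psi(x)-\Psi(A')+\tilde O(\epsilon/\kappa^2)\\&+\sum_{o\in O\setminus A'}\Big(\frac{\gamma\hat h_o}nw_o-\frac\epsilon{4h_o}\Big)-\kappa t\,w(O\cap A').\end{aligned}\tag{9}$$

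*Offers by optimal elements.* Let $W$ be the sum, over all offers made by elements of $O$, of the weight of the offering element at that time. Put
$$Y=\mathbf 1[\text{active}]\;k\beta\sum_{o\in O'\setminus A':\ k<h_o}w_o$$
in the biased case, and $Y=0$ otherwise. Apply (6) to the regular list of each rate $h$, counting the steps that read $o$ while $\hat h_o=h$. Apply it also to the biased list, counting the steps that read $o\in O'$ while the list is active and $k<h_o$. All these steps are offers, so
$$\mathbf E\Big[\sum_{o\in O\setminus A'}\frac{\hat h_o}nw_o+Y\Big]\le\mathbf EW .$$

Given the past, an offer is executed and its element stays until the stop with probability at least $(1-\kappa)/H$. The weight at insertion is at least the weight at the offer. Each element has at most one such final offer. So Claim 5.1(b) gives
$$\mathbf EW\le O(H)\,\mathbf E\big[w(O\cap A')+n\sigma+Z/\kappa\big].$$
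Since $\gamma H=\kappa t/L$, this implies
$$\gamma\,\mathbf EW\le\mathbf E\Big[\frac{\kappa t}2w(O\cap A')+n\sigma+Z\Big].$$

Insert these bounds in (9), and use the first part of Claim 5.2:
$$\mathbf E\,\mathrm{gap}(A')\le\mathbf E[\Pi+3Z]+\tilde O(\epsilon/\kappa^2)-\mathbf E\Big[\gamma Y+\sum_{o\in O\setminus A'}\frac\epsilon{4h_o}+\frac{\kappa t}2w(O\cap A')\Big].$$
The last bracket is nonnegative, and in the biased case it is at least $B$. To see this, take $o\in O'$. If $o\in A'$, the third term covers it, because $\gamma k\beta\le\kappa t/2$. Otherwise the first term covers it if $k<h_o$, and the second term covers it if $k\ge h_o$. The second part of Claim 5.2 finishes the proof. ∎

## 6 Final algorithm

### 6.1 One run

We first compute a starting point shared by all runs. For each $j\in\{1,\dots,J\}$, apply Lemma 2.3 to $\Psi_j$, using Claim 4.2. This gives a base $A_j$ and a number $G_j$, and takes $\tilde O(n)$ queries in total. Let $j_0$ be the smallest $j$ with $G_j\ge3t_j$, or $J$ if there is none. We condition on the outcome of this computation.

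Since $\mathbf E[e^{U_j}-1]\le2t_j$, we have
$$S_{j_0}(A_{j_0})\ge-2/n,\qquad\text{and}\qquad S_{j_0}(A_{j_0})\ge t_{j_0}\ \text{ if }j_0<J.\tag{10}$$
Moreover,
$$\Psi_j(A)=O(t_j)\quad\text{for every independent }A\text{ and every }j\le j_0.\tag{11}$$
This is trivial for $j=0$ and follows from Lemma 2.3 for $1\le j<j_0$. For $j=j_0$, use $\Psi_{j_0}\le\Psi_{j_0-1}$.

**Algorithm 2** Run

**Input:** $\epsilon\in[1/n,\kappa^4]$. **Output:** a base.

1. Set $A\leftarrow A_{j_0}$.
2. For $j=j_0,j_0-1,\dots,1$, perform *phase* $j$: repeat $A\leftarrow\mathrm{Epoch}(A,j,\epsilon)$, ending the phase after each epoch with probability $q=\lambda/H$.
3. Return $A$.

CLAIM 6.1. *The output satisfies $\mathbf ES_0(A)\ge S_{j_0}(A_{j_0})-\tilde O(\epsilon/\kappa^2)$. If the first epoch of some phase with $t_j\ge\kappa/2$ is biased, then $\mathbf EB/H$ can be added to the right-hand side.*

*Proof.* Imagine that phase $j$ continues forever, and let $\Delta_i$ be the expected increase of $\Psi_j$ in its $i$-th epoch. The actual phase increases $\Psi_j$ by $\Delta=\sum_i(1-q)^{i-1}\Delta_i$ in expectation.

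The $i$-th epoch is the last with probability $q(1-q)^{i-1}$. By Claim 5.3, the expected gap at the end of the phase is therefore at most $qH\Delta+\tilde O(\epsilon/\kappa^2)$, minus $q\,\mathbf EB$ in the biased case.

Since $qH=\lambda$, Claim 3.1 shows that $\mathbf ES_{j-1}$ after the phase is at least $\mathbf ES_j$ before it, minus $\tilde O(\epsilon/\kappa^2)$, plus $\mathbf EB/H$ in the biased case. Sum over the $O(\log n)$ phases. ∎

CLAIM 6.2. *With high probability, a run makes at most $n/(\kappa^5\epsilon)$ queries.*

*Proof.* Condition on the history before any step. We first bound the expected remaining cost of the epoch.

At rate $k$, line 3 of Algorithm 1 costs $\tilde O(Q/k)$ queries. By (6), the expected total is $\tilde O(Q)$.

For the tracker, there are $\tilde O(n)$ stays, each with $O(1)$ changes. By Claim 3.3(a) and (c), the largest future weight of an element during its stay is, in expectation, $O(1)$ times its present weight. The present weights sum to $O(t)$, by (3) and (11).

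An element inserted later stays until the stop with probability at least $1/2$. The insertion weights of those that do stay sum to at most $\Psi(A')=O(t)$, by submodularity. So all future insertion weights have expected sum $O(t)$. The expected charges of Claim 4.3 are therefore $\tilde O(n+t/\sigma)=\tilde O(n/(\kappa^2\epsilon))$.

The expected number of remaining epochs is at most $1+JH$. Also, by (3) and (11), no single step or start of an epoch is charged more than $\tilde O(Q/\kappa^4+t/\sigma)$. Hence some $M=\tilde O(n/(\kappa^4\epsilon))$ bounds both a single charge and the expected remaining cost of the run, whatever the history.

By Markov's inequality, each time the total passes a multiple of $3M$, it passes the next multiple with probability at most $1/2$. So it exceeds $3M(L+1)$ with probability at most $2^{-L}$. ∎

We cut off each run at $n/(\kappa^5\epsilon)$ queries and return its current base. Together with the convention of Section 4, this changes the expected value of the final output by $n^{-\omega(1)}$.

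*Proof of Theorem 1.2.* If $\kappa^4\epsilon\ge1/n$, perform one run with precision $\kappa^4\epsilon$. By Claim 6.1 and (10), its expected value is at least $(1-1/e)OPT-\tilde O(\kappa^2\epsilon)\ge(1-1/e-\epsilon)OPT$. It makes $O(n^{1+9\eta}/\epsilon)$ queries. For smaller $\epsilon$, use Theorem 1.1, which is proved next. ∎

### 6.2 Reaching the optimal ratio

Let $\epsilon_0=\kappa^{12}/\sqrt n$.

**Algorithm 3** Best of many runs

1. Perform one *main* run with precision $\epsilon_0$.
2. For each $i\ge0$ with $2^i\epsilon_0\le\kappa^4$, perform $2^i$ further independent runs with precision $2^i\epsilon_0$.
3. Return the output with the largest value of $f$.

The algorithm makes $\tilde O(n/(\kappa^5\epsilon_0))=O(n^{3/2+18\eta})$ queries on every execution. All other work is polynomial. It remains to prove the ratio.

The elements with $v_o\le OPT/(2n)$ carry at most half of $v(O)$. Hence there are a number $\nu$ and a set $O'\subseteq O$ with $v_o\in(\nu/2,\nu]$ for all $o\in O'$ and $v(O')=\Omega(1/\log n)$. Let $m=|O'|$, so that $\nu\le2/m$.

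Let $k$ be the largest power of two that is at most $\kappa^4m$. It is a rate in every run. Let $j^*$ be the first index with $t_{j^*}\le\kappa$. The *special epoch* of a run is the first epoch of phase $j^*$, and the *special list* is its spare list of rate $k$.

CLAIM 6.3. *Suppose $j_0\ge j^*$. Consider a run with precision $\epsilon\le2\kappa^8k\beta$ whose special epoch is $(O',k,\beta)$-biased and is active at the stop with probability at least $1/2$. Its output satisfies*
$$\mathbf Ef(A)\ge(1-1/e)\,OPT+\tilde\Omega(\epsilon/\kappa^3).$$

*Proof.* In the special epoch, $t\in(\kappa/2,\kappa]$. Let $x$ be any configuration on a base. We have $F(p(U))\le1$. So the Cauchy–Schwarz inequality, Claim 3.2(b), (3) and (11) give
$$\mathbf E[UF(p(U))]\le\sqrt{t^{3/2}\,\Psi(x)}=O(t^{5/4}).$$
By (2),
$$\sum_{o\in O'}\min\{w_o,t\nu\}\ge\sum_{o\in O'}\mathbf E\big[U\min\{\partial_oF(p(U)),v_o\}\big]\ge t\,v(O')-O(t^{5/4})=\tilde\Omega(t).$$
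So whenever the list is active at the stop,
$$B\ge\min\Big\{\frac\epsilon{4kt\nu},\gamma k\beta\Big\}\cdot\tilde\Omega(t)=\tilde\Omega\big(\min\{\epsilon m/k,\ \kappa^4k\beta\}\big)=\tilde\Omega(\epsilon/\kappa^4).$$
Hence $\mathbf EB/H=\tilde\Omega(\epsilon/\kappa^3)$. This dominates the losses $\tilde O(\epsilon/\kappa^2)$ and $2/n$ in Claim 6.1 and (10). ∎

*Proof of Theorem 1.1.* If $j_0<j^*$, then (10) gives $S_{j_0}(A_{j_0})>\kappa$. By Claim 6.1, the main run alone then has expected value at least $(1-1/e)OPT+\Omega(\kappa)$. So assume $j_0\ge j^*$.

*Case 1: $m\ge\sqrt n$.* The special list is uniformly random. So the special epoch is biased with $\beta=1/n$, with all sequences active. We have $2\kappa^8k\beta\ge\kappa^{12}m/n\ge\epsilon_0$. By Claim 6.3, the main run has expected value at least $(1-1/e)OPT+\tilde\Omega(\epsilon_0/\kappa^3)$.

*Case 2: $m<\sqrt n$.* Line 2 of Algorithm 3 uses some precision $\epsilon\in(\kappa^{12}/(2m),\kappa^{12}/m]$. Call a run with this precision *lucky* if one of the first $m$ entries of its special list lies in $O'$. This happens with probability $1-(1-m/n)^m\ge m^2/(2n)$.

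Condition on a run being lucky. This affects only the distribution of its special list. Call a sequence of entries active if it has no member of $O'$. After an active sequence of length $i$, which must satisfy $i<m$, the next entry equals a given $o\in O'$ with probability
$$\frac{1/n}{1-(1-m/n)^{m-i}}\ge\frac1{m^2}.$$
So the special epoch is biased with $\beta=1/m^2$, and $2\kappa^8k\beta\ge\kappa^{12}/m\ge\epsilon$.

The first entry from $O'$ occupies any given position with probability at most $(m/n)/(m^2/(2n))=2/m$. The number of entries read is independent of the list and has mean $k$. So the list is inactive at the stop with probability at most $2k/m\le1/2$. By Claim 6.3, a lucky run has conditional expected value at least $(1-1/e)OPT+\tilde\Omega(\epsilon/\kappa^3)$.

Line 2 performs $\epsilon/\epsilon_0$ runs with precision $\epsilon$. At least one is lucky with probability
$$\Omega\Big(\min\Big\{1,\frac{\epsilon m^2}{\epsilon_0n}\Big\}\Big)=\Omega(\epsilon_0/\epsilon),$$
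because $\epsilon^2m^2\ge\kappa^{24}/4=\epsilon_0^2n/4$.

The algorithm does at least as well as the following rule: return the first lucky run if there is one, and the main run otherwise. The main run is independent of the others. So the expected value of this rule is at least
$$(1-1/e)\,OPT+\Omega(\epsilon_0/\epsilon)\cdot\tilde\Omega(\epsilon/\kappa^3)-\tilde O(\epsilon_0/\kappa^2)=(1-1/e)\,OPT+\tilde\Omega(\epsilon_0/\kappa^3).$$

In every case the surplus over $(1-1/e)OPT$ is at least $1/n$. It therefore absorbs the $n^{-\omega(1)}$ loss from failed estimates and from runs that are cut off. ∎
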